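\documentclass[10pt,conference,twocolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\pa}{\mathrm{a}}
\newcommand{\pb}{\mathrm{b}}

\begin{document}

\title{Relaxed Douglas--Rachford Splitting Is Round-Optimal under Limited Bandwidth in High-Dimensional Aggregative Games with a Common Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
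\maketitle

\begin{abstract}
We ask how many rounds a coordinator needs to bring an aggregative game to equilibrium, when the agents know their own costs, compute without limit and send arbitrary messages of bounded length. For a public monotone price and smooth, strongly convex private costs on $\R^n$ with condition number $\kappa$, the fully relaxed Douglas--Rachford splitting is known to contract by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per round. We prove that no protocol has a better factor, if the number of agents is even and $n$ is large compared with $\kappa$ and the number of rounds. This holds for messages of $o(n^2)$ bits on quadratic games, and of $2^{o(n)}$ bits on general smooth games. With $o(n^2)$ bits, we also show that order $1/r$ is the best residual after $r$ rounds for merely convex costs, and that strongly monotone games with private prices need order $\kappa$ rounds per digit of accuracy, rather than $\sqrt\kappa$. The main tool is a round-elimination argument for products of random rotations.
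\end{abstract}

\section{Introduction}

\subsection*{Communication rounds in aggregative games}
In an aggregative game, each agent is affected by the others through the average decision only. Such games model electricity demand, vehicle charging and congestion \cite{GPCL,PGPKL}. Their equilibria are often sought in a semi-decentralized way: a coordinator repeatedly collects an average of local messages and broadcasts a signal. Every round involves the whole population, so the number of rounds is a basic measure of efficiency.

\subsection*{Implicit versus explicit splittings}
Belgioioso and Grammatico \cite{BG18} proposed the Douglas--Rachford (DR) splitting for this task, and found it much faster than a forward-backward method in simulations. Their analysis needs monotonicity on an extended space, and they asked whether monotonicity of the game could replace it. Other explicit and implicit schemes have followed, e.g.\ \cite{BG23,ADMM26}. Two questions lie behind this work. Could some other use of the same channel be faster than DR? And does the advantage of DR extend to all monotone games?

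\subsection*{Critical review of the available lower bounds}
Oracle bounds \cite{Nes,BHSW,PR} limit what an algorithm may learn about a cost function. They do not settle our questions, since an agent knows its cost entirely. The round bounds of distributed optimization \cite{AS,SBBLM} limit the vectors that a machine may form. They leave open whether sketches, compressed Hessians or nonlinear codes can do better. Arjevani and Shamir \cite{AS}, the closest earlier work, prove a bound of order $\sqrt\kappa$ under such a structural assumption. Without it, they prove a bound of order $n^2$ bits for a single round.

Bounds on the total number of bits \cite{TL,VWW,DKS} need no structural assumption, but do not give the dependence of the rounds on $\kappa$. For adaptive linear sketches of subquadratic size, \cite{KW} shows that matrix recovery needs order $\log n/\log\log n$ rounds.

\subsection*{Why random rotations?}
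Unrestricted round bounds usually come from pointer chasing \cite{NW}, where two parties alternately apply private maps to a public starting point. The usual way to place such a map in a quadratic cost is a permutation matrix. However, that matrix fits in one message of $n$ numbers, so the resulting bound misses the algorithms of interest. A rotation has order $n^2$ parameters and cannot be sent at once. In exchange, partial knowledge of a pointer is now useful, and can be passed along the chain. We measure this knowledge in Wasserstein distance and show that it grows only additively.

\subsection*{Contribution of this paper}
We prove three lower bounds for arbitrary randomized protocols with $r$ rounds of $B$ bits. The number of agents is even. Below, $r$ and $\kappa$ are fixed and $n$ is large; explicit conditions are given in \eqref{C1}--\eqref{C2}.
\begin{enumerate}
\item With a public monotone price and smooth, strongly convex costs, the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of fully relaxed DR is optimal if $B=2^{o(n)}$. It is optimal already on quadratic games if $B=o(n^2)$, whereas $O(n^2)$ real numbers solve those games in one round (Theorem~\ref{th1}).
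\item With merely convex costs and $B=o(n^2)$, the $O(1/r)$ residual of anchored DR is optimal up to a constant (Theorem~\ref{th2}).
\item With private linear prices and $B=o(n^2)$, a strongly monotone game with condition number $\kappa$ admits no factor better than $1-O(1/\kappa)$ in the worst case (Theorem~\ref{th3}). An explicit method already attains this order.
\end{enumerate}
The matching upper bounds are known. The contribution is that the lower bounds place no restriction on the content of the messages or on local computation.

\subsection*{Basic notation}
$|\cdot|$ is the Euclidean norm. For $\bs x=\col(x_1,\dots,x_N)$, we write $\avg(\bs x)=\frac1N\sum_i x_i$, $\langle\bs x,\bs y\rangle=\frac1N\sum_i x_i^\top y_i$ and $\|\bs x\|^2=\langle\bs x,\bs x\rangle$. For $0<\mu<L$, the class $\mc F_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, and
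\[
\kappa:=L/\mu,\qquad \rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]

\subsection*{Operator and information theoretic definitions}
$\mathrm N_S$ is the normal cone of a set $S$, $\mathrm J_p=(\mathrm{Id}+p)^{-1}$ is the resolvent of $p$, and $\prox_g=\mathrm J_{\partial g}$. If $p$ is maximally monotone, then $\mathrm J_p$, $\mathrm{Id}-\mathrm J_p$ and $2\mathrm J_p-\mathrm{Id}$ are nonexpansive \cite{BC}. Relative entropy $\KL$ and mutual information $I$ are in nats. $\TV$ is the total variation distance. $W$ is the quadratic Wasserstein distance, for the Euclidean norm on vectors and the Frobenius norm on matrices.

\section{Generalized aggregative games}

\subsection{Mathematical formulation}
Each agent $i\in\{1,\dots,N\}$ selects $x_i\in\R^n$ and pays $f_i(x_i,\sigma)$, where $\sigma=\avg(\bs x)$. As in \cite{BG18}, we seek a variational generalized aggregative equilibrium (v-GAE): the agents take $\sigma$ as given and face the same multiplier for the coupling constraints.

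\begin{standing}
The number of agents $N\ge2$ is even, and every game considered has a v-GAE. \hfill$\square$
\end{standing}

\subsection{Common vs private prices}
A \emph{common-price game} consists of private proper, closed, convex functions $g_i$ and a public maximally monotone mapping $p:\R^n\rightrightarrows\R^n$. Its v-GAE and equilibrium prices are the pairs $(\bs x^*,\lambda^*)$ with
\begin{equation}\label{kkt}
0\in\partial g_i(x_i^*)+\lambda^*\ \ \forall i,\qquad \lambda^*\in p(\avg(\bs x^*)).
\end{equation}
For example, the costs $f_i=g_i(x_i)+p_0(\sigma)^\top x_i$ with the coupling constraint $\sigma\in S$ give $p=p_0+\mathrm N_S$. Local constraints are included in $g_i$. Constraints $\sum_i(A_ix_i-b_i)\le0$ are covered by appending $A_ix_i-b_i$ to the decision, as in \cite{BG18}. Given $\gamma>0$, the size of the game is
\[
R:=\min\{\|\bs x^*\|+\gamma|\lambda^*| \;:\; \eqref{kkt}\text{ holds}\}.
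\]

A \emph{private-price game} has differentiable costs, no constraints, and a pseudo-gradient
\[
F(\bs x):=\col\big(\{\nabla_{x_i}f_i(x_i,\sigma)|_{\sigma=\avg(\bs x)}\}_{i}\big)
\]
that is $\mu$-strongly monotone and $L$-Lipschitz. Its v-GAE is the zero $\bs x^*$ of $F$.

\begin{remark}
The extended monotonicity in \cite[Ass.~3]{BG18} asks that $(\bs x,\sigma)\mapsto(F_{\rm e}(\bs x,\sigma),0)$ be monotone, where $F_{\rm e}$ stacks the marginal costs at a free value of $\sigma$. Let $F_{\rm e}$ be continuous. Comparing $(\bs x+t\bs u,\sigma)$ with $(\bs x,\sigma')$ as $t\to0^\pm$ gives $F_{\rm e}(\bs x,\sigma)=F_{\rm e}(\bs x,\sigma')$. Such games thus fall in the common-price class. \hfill$\square$
\end{remark}

\subsection{Semi-decentralized protocols}
\begin{definition}[$(r,B)$-protocol]\label{def}
Let $r,B\ge1$ be integers, and fix an abelian group with at most $2^B$ elements. In each of $r$ rounds, every agent sends a group element, and the coordinator broadcasts their sum. The messages and the final output of an agent are arbitrary measurable functions of its index, its cost function, the public data, the earlier broadcasts, and a common random seed independent of the game. \hfill$\square$
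\end{definition}

Sums of fixed-point vectors fit this definition. So do individual messages of $B$ bits in total, by taking a product group. Any signal that the coordinator could compute from the sums can also be computed by the agents, so the downlink is effectively unlimited.

\section{Chasing a pointer through random maps}\label{sec:chain}
Let $K\ge r+3$ be an integer, $T:=K-1$ and $D:=\lfloor n/K\rfloor$. We use one of two conditions on the dimension:
\begin{align}
n^2&\ge200\,K^3\,rB,\tag{C1}\label{C1}\\
n&\ge300\,K^3\ln(64K^2B).\tag{C2}\label{C2}
\end{align}
A \emph{chain} consists of a set $\mc V$ of unit vectors in $\R^D$, a public $v_0\in\mc V$, and independent random maps $U_1,\dots,U_T$ of $\mc V$ into itself. Its \emph{pointers} are $v_t:=U_tv_{t-1}$.

\smallskip\noindent\textbf{Rotation chain}, under \eqref{C1}: $\mc V$ is the unit sphere and each $U_t$ is Haar distributed on $\SO(D)$.

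\smallskip\noindent\textbf{Table chain}, under \eqref{C2}: $\mc V$ has $M:=64K^2B$ elements, with $|v^\top v'|\le\zeta:=1/(8K)$ for $v\ne v'$. Each $U_t$ is uniform among all maps of $\mc V$ into itself. Such a set exists: by Hoeffding's inequality, $M$ normalized random sign vectors fail with probability less than $M^2e^{-\zeta^2D/2}$, and this is at most $1$ since $D\ge256K^2\ln M$.

\smallskip
Party $\pa$ holds $X_\pa=(U_t)_{t\text{ odd}}$ and party $\pb$ holds $X_\pb=(U_t)_{t\text{ even}}$. In each of $r$ rounds, both simultaneously send $B$ bits, as a deterministic function of their own input and the earlier messages. By announcing one pointer per round, they can approximate $v_r$, and then one of them can approximate $v_{r+1}$. Our main technical result says that they cannot go further.

\begin{proposition}\label{prop}
In either chain, let $r+2\le t\le T$, and let $y$ be a unit vector computed by one party from its input and the messages. Then $\E\,(y^\top v_t)^2\le1/4$. \hfill$\square$
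\end{proposition}

For tables, this is a variant of the bound of Nisan and Wigderson \cite{NW}, and we follow their scheme of revealing one pointer per round. For rotations, we combine that scheme with a transport-entropy inequality, in the spirit of Marton \cite{Mar}.

\section{Optimality of the Douglas--Rachford splitting}

\subsection{Semi-decentralized algorithm}
The following is the DR splitting \cite{LM} for \eqref{kkt} with relaxation parameter $2$, also called Peaceman--Rachford splitting. Unlike in \cite[Alg.~1]{BG18}, the price is handled by the resolvent of the coordinator. The weights $\alpha_k$ allow for anchoring at the origin.

\smallskip
\noindent\begin{minipage}{\columnwidth}
\hrule\smallskip
\textsc{Algorithm 1}: Fully relaxed Douglas--Rachford
\smallskip\hrule\smallskip
\textbf{Initialization}: $z_i^0=0$ for all $i$.

\textbf{For} $k=0,\dots,r-1$:
\begin{enumerate}
\item Each agent computes
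\[
x_i^k=\prox_{\gamma g_i}(z_i^k),\quad \lambda_i^k=(x_i^k-z_i^k)/\gamma,
\]
and sends $w_i^k=2x_i^k-z_i^k$.
\item The coordinator computes
\[
\sigma^k=\mathrm J_{\gamma p}(\avg(\bs w^k)),
\]
and broadcasts $\lambda^k=(\avg(\bs w^k)-\sigma^k)/\gamma$.
\item Each agent sets $z_i^{k+1}=\alpha_k(w_i^k-2\gamma\lambda^k)$.
\end{enumerate}
\smallskip\hrule
\end{minipage}

\subsection{Games with a common price}
All probabilities in the statements below refer to the seed of the protocol.

\begin{theorem}\label{th1}
Consider common-price games with $g_i\in\mc F_{\mu,L}$. Let $\gamma=1/\sqrt{\mu L}$ and $K=r+2+\lceil\sqrt\kappa\rceil$.

(i) With $\alpha_k=1$ and outputs $x_i=\prox_{\gamma g_i}(z_i^r)$, Algorithm~1 guarantees $\|\bs x-\bs x^*\|\le\rho^rR$.

(ii) If \eqref{C1} or \eqref{C2} holds, then for every $(r,B)$-protocol there is a game on which, with probability at least $1/2$,
\[
\|\bs x-\bs x^*\|\ge\tfrac12\rho^{r+2}\|\bs x^*\|=\tfrac14\rho^{r+2}R>0 .
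\]
Under \eqref{C1}, the functions $g_i$ can be taken quadratic. \hfill$\square$
\end{theorem}

Hence, in high dimension, the number of rounds needed for accuracy $\varepsilon R$ lies between
\[
\frac{\ln(1/(4\varepsilon))}{\ln(1/\rho)}-2\qquad\text{and}\qquad\left\lceil\frac{\ln(1/\varepsilon)}{\ln(1/\rho)}\right\rceil .
\]

For general convex costs, we measure the violation of \eqref{kkt}. Each agent outputs $(x_i,\lambda_i)$ with $-\lambda_i\in\partial g_i(x_i)$, the coordinator outputs $(\sigma,\lambda)$ with $\lambda\in p(\sigma)$, and
\[
\textstyle\mathrm{res}^2:=|\avg(\bs x)-\sigma|^2+\frac{\gamma^2}{N}\sum_i|\lambda_i-\lambda|^2 .
\]

\begin{theorem}\label{th2}
Consider all common-price games. Let $\gamma>0$ and $K=r+3$.

(i) With $\alpha_k=\frac{k+1}{k+2}$, the pairs computed in the last round of Algorithm~1 satisfy $\mathrm{res}\le\sqrt2R/r$.

(ii) If \eqref{C1} holds, then for every $(r,B)$-protocol there is a game, with quadratic costs and linear local equality constraints, on which $\mathrm{res}\ge R/(4(r+3))>0$ with probability at least $1/2$. \hfill$\square$
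\end{theorem}

\begin{remark}[Finite precision]
The upper bounds are stated for messages of $n$ real numbers. If each $w_i^k$ is rounded to accuracy $\delta$, then $\bs z^{k+1}$ changes by at most $2\delta$. By nonexpansiveness, the guarantees degrade by $O(r\delta)$ and all averages are $O(R+r\delta)$. Given a public bound $\bar R\ge\max\{R,\delta\}$, Algorithm~1 thus runs with $B=O(n\log(nNr\bar R/\delta))$. For large $n$, it is one of the protocols covered by the lower bounds. \hfill$\square$
\end{remark}

\begin{remark}[The exponent of $n$ in \eqref{C1}]
Let $g_i(x)=\frac12x^\top H_ix-b_i^\top x$ with $H_i\succ0$. From the averages of $H_i^{-1}$ and $H_i^{-1}b_i$, the coordinator knows the average response to every price and can compute $\lambda^*$. So $O(n^2)$ real numbers solve the game in one round. \hfill$\square$
\end{remark}

\subsection{Games with private prices}
If we assume monotonicity of the game only, no protocol retains the square root.

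\begin{theorem}\label{th3}
Consider private-price games with $\kappa>6$, and let $K=r+2+\lceil\kappa\rceil$.

(i) In $r$ rounds of $n$ real numbers, the extragradient method \cite{Kor} guarantees
\[
\|\bs x-\bs x^*\|^2\le\left(1-\tfrac1{2\kappa}\right)^{\lfloor r/2\rfloor}\|\bs x^*\|^2 .
\]

(ii) If \eqref{C1} holds, then for every $(r,B)$-protocol there is a game with costs $f_i=\frac a2|x_i|^2+(Q_i\sigma+b_i)^\top x_i$ on which, with probability at least $1/2$,
\[
\|\bs x-\bs x^*\|^2\ge\tfrac14\left(1-\tfrac6\kappa\right)^{r+2}\|\bs x^*\|^2>0 .
\]
\hfill$\square$
\end{theorem}

These costs have the form used in the numerical study of \cite{BG18}, except that our matrices $Q_i$ are not positive semidefinite.

\subsection{A consequence for linear systems}
The quadratic case of Theorem~\ref{th1} also removes the structural assumption from the $\sqrt\kappa$ bound of \cite{AS}, for two machines with unrelated costs.

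\begin{corollary}\label{cor}
Let $K=r+2+\lceil\sqrt\kappa\rceil$ and let \eqref{C1} hold. Two parties hold symmetric $n\times n$ matrices $H_\pa,H_\pb$ with spectra in $[\mu,L]$, and each sends $B$ bits in each of $r$ rounds. For every randomized protocol, there is a system $(H_\pa+H_\pb)\xi=b$, with $b$ public, on which the output of a designated party has relative error at least $\rho^{r+2}/2$ with probability at least $1/2$.

With $r=2P$, the same holds for streaming algorithms with $B$ bits of memory that make $P$ passes over $H_\pa$ followed by $H_\pb$. \hfill$\square$
\end{corollary}

\section{A hard resource allocation game}\label{sec:game}
We now describe the games behind Theorems~\ref{th1} and~\ref{th2}. Multiplying the costs by $\gamma$, we may assume $\gamma=1$. In Theorem~\ref{th1}, this gives $L=1/\mu$ and $\rho=\frac{1-\mu}{1+\mu}$.

Split a decision into $K$ layers $\xi_0,\dots,\xi_T\in\R^D$. On the remaining $n-KD$ coordinates, every agent pays $\frac12|\cdot|^2$. These coordinates vanish at equilibrium, and omitting them can only reduce the errors. Set
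\[
G_0(\xi_0)=\tfrac12|\xi_0-2v_0|^2,\qquad G_{T+1}(\xi_T)=\tfrac12|\xi_T|^2 .
\]
For $1\le t\le T$, we need a convex function $G_t(\xi_{t-1},\xi_t)$, determined by $t$ and $U_t$, such that for all $v\in\mc V$
\begin{equation}\label{link}
(\theta^{t-1}v,-\theta^tU_tv)\in\partial G_t(\theta^{t-1}v,\theta^tU_tv).
\end{equation}

\begin{lemma}\label{lem:link}
Such functions exist in each of these cases:

(a) rotation chain, $\theta=\rho$, and $G_t\in\mc F_{\mu,L}$ quadratic;

(b) table chain, $\theta^2=\rho^2\frac{1-\zeta}{1+\zeta}$, and $G_t\in\mc F_{\mu,L}$;

(c) rotation chain, $\theta=1$, and $G_t$ the indicator function of $\{\xi_t=U_t\xi_{t-1}\}$. \hfill$\square$
\end{lemma}

Let $h_\pa$ be the sum of the $G_t$ with $t$ odd, and $h_\pb$ the sum with $t$ even, for $0\le t\le T+1$. This division of Nesterov's chain \cite{Nes} between two parties is taken from \cite{AS}. Every layer occurs in exactly one term of each sum, so $h_\pa,h_\pb\in\mc F_{\mu,L}$ in cases (a) and (b).

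The game has two groups of equal size, which trade under a balance constraint:
\begin{equation}\label{game}
g_i(x)=\begin{cases}h_\pa(x),& i\le N/2,\\ h_\pb(-x),& i>N/2,\end{cases}\qquad p=\mathrm N_{\{0\}}.
\end{equation}
Let $\xi^*:=(\theta^tv_t)_{t=0}^T$. By \eqref{link}, at $\xi^*$ the term $G_t$ contributes the subgradient $-\xi_t^*$ to layer $t$, and $G_{t+1}$ contributes $\xi_t^*$. This also holds for the two end terms. Thus $u^*:=((-1)^t\xi_t^*)_t$ satisfies $u^*\in\partial h_\pa(\xi^*)$ and $-u^*\in\partial h_\pb(\xi^*)$. A solution of \eqref{kkt} is therefore
\begin{equation}\label{sol}
x_i^*=\begin{cases}\xi^*,& i\le N/2,\\-\xi^*,& i>N/2,\end{cases}\qquad\lambda^*=-u^*,
\end{equation}
with $|\lambda^*|=\|\bs x^*\|=|\xi^*|$. In cases (a) and (b) it is the only solution, by strong convexity and smoothness. Finding the equilibrium thus amounts to finding the pointers.

\begin{remark}
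The costs in \eqref{game} do not depend on $\sigma$, so \eqref{sol} is also a variational Nash equilibrium. In cases (a) and (b), $\bs x^*$ is unchanged if we confine the agents to a large public ball. It is also unchanged if we replace $\sigma=0$ by $\sigma\le0$ and add $-c\mathbf 1^\top x_i$ to each cost, with $c\ge|\lambda^*|$. The bound relative to $\|\bs x^*\|$ in Theorem~\ref{th1} thus holds under the compactness and Slater conditions of \cite{BG18}. \hfill$\square$
\end{remark}

\section{Conclusion and outlook}
In high-dimensional common-price games, and with subquadratic bandwidth, no semi-decentralized protocol improves on the linear rate of relaxed DR or on the order of the sublinear rate of anchored DR. With private prices, monotonicity alone allows at most a constant-factor saving of rounds over the extragradient method in the worst case.

The powers of $K$ in \eqref{C1}--\eqref{C2} are probably not sharp. In particular, we do not know whether order $\sqrt\kappa$ rounds remain necessary on quadratic games when $cn^2$ bits are available in total, with $c$ a small absolute constant.

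\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop}}
Let $\Pi_k$ collect the messages of the first $k$ rounds, with $\Pi_k:=\Pi_r$ for $k>r$. Let $\mc H_t$ be the $\sigma$-field generated by $(\Pi_t,v_0,\dots,v_t)$, so that $\mc H_0$ is trivial. Denote by $\pi_t$ and $\nu_t$ the conditional laws of $U_t$ and $v_t$ given $\mc H_{t-1}$. Their unconditional laws are the uniform ones, denoted by $\bar\pi$ and $\bar\nu$.

\smallskip\noindent(1) \emph{Conditional independence.}
We use a standard fact. If $X$ and $Y$ are independent given $\mc H$, and $Z$ is a function of $(\mc H,X)$, then they remain independent given $(\mc H,Z)$, and the conditional law of $Y$ does not change.

We obtain $\mc H_t$ from $\mc H_{t-1}$ by adding the two messages of round $t$, if any, and $v_t=U_tv_{t-1}$. Each of these is a function of $\mc H_{t-1}$ and of one party's input. By induction, $X_\pa$ and $X_\pb$ are independent given $\mc H_t$.

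For $1\le t<T$, let $\mc G_t$ be generated by $\mc H_{t-1}$ and the round-$t$ message of the party that holds $U_{t+1}$. The other party holds $U_t$, so $v_t$ has law $\nu_t$ given $\mc G_t$. Passing from $\mc G_t$ to $\mc H_t$ adds only functions of $\mc G_t$ and of that other party's input. Hence $\pi_{t+1}$ is $\mc G_t$-measurable.

Write $\pi v$ for the law of $Uv$ when $U\sim\pi$. Since $\nu_{t+1}=\pi_{t+1}v_t$, every nonnegative measurable functional $\Psi$ satisfies
\begin{equation}\label{step}
\E\,\Psi(\nu_{t+1})=\E\int\Psi(\pi_{t+1}v)\,\nu_t(dv).
\end{equation}

\smallskip\noindent(2) \emph{Information budget.}
Let $s_t:=\E\KL(\pi_t\|\bar\pi)=I(U_t;\mc H_{t-1})$. The field $\mc H_{t-1}$ is determined by $\Pi_r$ and $U_{<t}:=(U_1,\dots,U_{t-1})$, and $U_t$ is independent of $U_{<t}$. Thus $s_t\le I(U_t;\Pi_r\mid U_{<t})$. By the chain rule,
\begin{equation}\label{budget}
\textstyle\sum_{t=1}^Ts_t\le I(U_1,\dots,U_T;\Pi_r)\le2rB\ln2 .
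\end{equation}

\smallskip\noindent(3) \emph{Rotation chain.}
With the Frobenius metric, $\SO(D)$ has Ricci curvature $(D-2)/4$, and hence satisfies a logarithmic Sobolev inequality \cite[Ch.~5]{Meckes}. By the Otto--Villani theorem \cite{OV}, and since chords are shorter than geodesics, every law $\pi$ on $\SO(D)$, $D\ge3$, satisfies
\begin{equation}\label{T2}
W(\pi,\bar\pi)^2\le\tfrac{8}{D-2}\KL(\pi\|\bar\pi).
\end{equation}
Define $\phi_\pi(v):=W(\pi v,\bar\nu)$. Let $(U,U')$ be an optimal coupling of $\pi$ and $\bar\pi$. For each unit vector $v$, $U'v$ has law $\bar\nu$. Therefore
\begin{align}
\int\phi_\pi^2\,d\bar\nu&\le\E\int|(U-U')v|^2\,\bar\nu(dv)\notag\\
&=\frac{W(\pi,\bar\pi)^2}{D}\le\frac{8\KL(\pi\|\bar\pi)}{D(D-2)}.\label{avg}
\end{align}
The function $\phi_\pi$ is $1$-Lipschitz, because $|Uv-Uv'|=|v-v'|$. Moreover, by coupling $\nu$ with $\bar\nu$, every $1$-Lipschitz $\phi$ satisfies
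\begin{equation}\label{lip}
\|\phi\|_{L^2(\nu)}\le W(\nu,\bar\nu)+\|\phi\|_{L^2(\bar\nu)}.
\end{equation}
Set $\eta_t:=(\E\,W(\nu_t,\bar\nu)^2)^{1/2}$, so that $\eta_1=0$. Apply \eqref{step} with $\Psi=W(\cdot,\bar\nu)^2$, and then \eqref{lip}, \eqref{avg} and Minkowski's inequality. This gives
\[
\eta_{t+1}\le\eta_t+\sqrt{\frac{8s_{t+1}}{D(D-2)}} .
\]
Since $K\ge4$, \eqref{C1} implies $n/K\ge28$. Hence $D\ge28$ and $D(D-2)\ge0.86\,n^2/K^2$. By Cauchy--Schwarz, \eqref{budget} and \eqref{C1}, for all $t\le T$,
\[
\eta_t^2\le\frac{16\ln2\;KrB}{D(D-2)}\le\frac{16\ln2}{172}<0.09 .
\]

Now let $t\ge r+1$, and suppose that the party computing $y$ does not hold $U_t$. The transcript $\Pi_r$ is $\mc H_{t-1}$-measurable. Given $\mc H_{t-1}$ and this party's input, $y$ is fixed and $v_t$ has law $\nu_t$, by step (1). Applying \eqref{lip} to $\phi(v)=y^\top v$ yields
\[
\big(\E(y^\top v_t)^2\big)^{1/2}\le\eta_t+D^{-1/2}\le0.3+0.2 .
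\]
If the party holds $U_t$ and $t\ge r+2$, then $y^\top v_t=(U_t^\top y)^\top v_{t-1}$, and the previous case applies to $U_t^\top y$ at index $t-1$.

\smallskip\noindent(4) \emph{Table chain.}
Here $\bar\pi$ is a product measure, so $\sum_{v\in\mc V}\KL(\pi v\|\bar\nu)\le\KL(\pi\|\bar\pi)$. By Pinsker's and Jensen's inequalities,
\[
\int\TV(\pi v,\bar\nu)\,\bar\nu(dv)\le\sqrt{\KL(\pi\|\bar\pi)/(2M)} .
\]
In place of \eqref{lip}, we use $\int\phi\,d\nu\le\TV(\nu,\bar\nu)+\int\phi\,d\bar\nu$ for $0\le\phi\le1$. Set $\tau_t:=\E\TV(\nu_t,\bar\nu)$. Then $\tau_1=0$, and \eqref{step} gives $\tau_{t+1}\le\tau_t+\sqrt{s_{t+1}/(2M)}$. By \eqref{budget}, $\tau_t\le\sqrt{KrB/M}\le1/8$.

If the party does not hold $U_t$, let $j=t$ and $V=\mathrm{Id}$. Otherwise, let $j=t-1$ and $V=U_t$. In both cases, $j\ge r+1$ and $v_t=Vv_j$. Given $\mc H_{j-1}$ and the party's input, $y$ and $V$ are fixed and $v_j$ has law $\nu_j$. Hence
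\[
\E(y^\top v_t)^2\le\tau_j+\E\,y^\top Cy,\quad C:=\tfrac1M\textstyle\sum_{v}(Vv)(Vv)^\top .
\]
The squared Frobenius norm of $C$ is $M^{-2}\sum_{v,v'}((Vv)^\top Vv')^2$. Its expectation is at most $2/M+\zeta^2\le1/64$. Thus $\E\,y^\top Cy\le1/8$, which completes the proof. \hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:link}}
(a) Take $G_t(\xi,\xi')=\frac\mu4|U_t\xi+\xi'|^2+\frac L4|U_t\xi-\xi'|^2$, whose Hessian has eigenvalues $\mu$ and $L$. We have $\frac\mu2(1+\rho)=\frac\mu{1+\mu}$ and $\frac L2(1-\rho)=\frac1{1+\mu}$. The sum of these numbers is $1$ and their difference is $-\rho$. Hence $\nabla G_t(v,\rho U_tv)=(v,-\rho U_tv)$, and \eqref{link} follows by linearity.

(b) By \cite[Th.~4]{THG}, finitely many triples of points $x$, gradients $u$ and values $f$ are interpolated by a function in $\mc F_{\mu,L}$ if, for every two triples,
\begin{multline*}
2(1-\tfrac\mu L)\big(f-f'-u'^\top(x-x')\big)\ge\tfrac1L|u-u'|^2\\
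+\mu|x-x'|^2-\tfrac{2\mu}L(u-u')^\top(x-x').
\end{multline*}
Use the points and gradients in \eqref{link}, with all values zero. For $v\ne v'$, put $a=\theta^{2t-2}|v-v'|^2$ and $b=\theta^{2t}|U_tv-U_tv'|^2$. Since $\mc V$ consists of unit vectors, $-u'^\top(x-x')=(a-b)/2$. With $L=1/\mu$, the condition reads
\[
(1-\mu^2)(a-b)\ge2\mu(a+b)-2\mu^2(a-b),
\]
which is equivalent to $b\le\rho^2a$. This holds because $|v-v'|^2\ge2-2\zeta$ and $|U_tv-U_tv'|^2\le2+2\zeta$.

(c) The orthogonal complement of the graph of $U_t$ is $\{(u,-U_tu):u\in\R^D\}$. \hfill$\blacksquare$

\subsection*{From protocols to chains}
In all our hard games, the costs of the first $N/2$ agents are determined by $X_\pa$, and the others by $X_\pb$. Fix the seed of an $(r,B)$-protocol. Each party can simulate its own group, by sending the sum of that group's messages in every round. Hence Proposition~\ref{prop} applies to every unit vector computed from the outputs of one group.

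\begin{lemma}\label{lem:tail}
Suppose that layer $t$ of each $x_i^*$ equals $\pm\theta^tv_t$, with $0<\theta<1$, and let $m=K-r-2$. Then, for some realization of the chain, with probability at least $1/2$ over the seed,
\[
\|\bs x-\bs x^*\|^2\ge\tfrac12\theta^{2(r+2)}(1-\theta^{2m})\|\bs x^*\|^2 .
\]
\hfill$\square$
\end{lemma}

\emph{Proof.} Let $y_{i,t}$ be the direction of layer $t$ of $x_i$, or $v_0$ if that layer is zero. The squared distance from $x_{i,t}^*$ to the line spanned by $y_{i,t}$ is $\theta^{2t}(1-(y_{i,t}^\top v_t)^2)$. Hence $\|\bs x-\bs x^*\|^2\ge S-Z$, where
\[
S=\sum_{t=r+2}^T\theta^{2t},\qquad Z=\frac1N\sum_i\sum_{t=r+2}^T\theta^{2t}(y_{i,t}^\top v_t)^2 .
\]
Proposition~\ref{prop} gives $\E Z\le S/4$. By Markov's inequality, $Z\le S/2$ with probability at least $1/2$ over the chain and the seed. By Fubini's theorem, the same holds over the seed alone for some chain. Finally, $S=\theta^{2(r+2)}(1-\theta^{2m})/(1-\theta^2)$ and $\|\bs x^*\|^2\le1/(1-\theta^2)$. \hfill$\blacksquare$

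\subsection*{Proof of Theorem \ref{th1}}
(i) Write Algorithm~1 as $\bs z^{k+1}=\alpha_k\mc T(\bs z^k)$. The map from $\bs z$ to $\bs w$ applies $2\prox_{\gamma g_i}-\mathrm{Id}$ to each block. It is nonexpansive, and it is $\rho$-Lipschitz when $g_i\in\mc F_{\mu,L}$ and $\gamma=1/\sqrt{\mu L}$ \cite{GB}. The map from $\bs w$ to $\mc T(\bs z)$ applies $2\mathrm J_{\gamma p}-\mathrm{Id}$ to the average and preserves the deviations from the average. It is therefore nonexpansive.

By \eqref{kkt}, $z_i^*=x_i^*-\gamma\lambda^*$ defines a fixed point of $\mc T$, with $\prox_{\gamma g_i}(z_i^*)=x_i^*$ and $\|\bs z^*\|\le R$. Hence $\|\bs x-\bs x^*\|\le\|\bs z^r-\bs z^*\|\le\rho^rR$.

(ii) Use the game \eqref{game}, with case (a) of Lemma~\ref{lem:link} under \eqref{C1} and case (b) under \eqref{C2}. By \eqref{sol}, $R=2\|\bs x^*\|$, and Lemma~\ref{lem:tail} applies with $m=\lceil\sqrt\kappa\rceil$. Since $\theta\le\rho\le e^{-2/\sqrt\kappa}$, we have $\theta^{2m}\le e^{-4}$. In both cases $(\theta/\rho)^{2(r+2)}\ge3/4$, because $(1-2\zeta)^K\ge3/4$. The claim follows from $\frac12\cdot\frac34(1-e^{-4})>\frac14$. \hfill$\blacksquare$

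\subsection*{Proof of Theorem \ref{th2}}
(i) In each round, block $i$ of $\bs z-\mc T(\bs z)$ is $2\gamma(\lambda-\lambda_i)$, and $\avg(\bs x)-\sigma$ is the average of the vectors $\gamma(\lambda-\lambda_i)$. Thus $\mathrm{res}^2\le\frac12\|\bs z-\mc T(\bs z)\|^2$. For a nonexpansive $\mc T$ with fixed point $\bs z^*$, the Halpern iteration $\bs z^{k+1}=\frac1{k+2}\bs z^0+\frac{k+1}{k+2}\mc T(\bs z^k)$ satisfies $\|\bs z^k-\mc T(\bs z^k)\|\le2\|\bs z^0-\bs z^*\|/(k+1)$ \cite{Lie}. Take $k=r-1$.

(ii) Use the game \eqref{game} in case (c), with $T=r+2$. By \eqref{sol}, $R\le2\sqrt K$. Also $R>0$, since $\nabla G_0(0)\ne0$. The coordinator must output $\sigma=0$.

Let $(\xi^\pa,u^\pa)$ be the average of $(x_i,-\lambda_i)$ over the first group, and $(\xi^\pb,u^\pb)$ the average of $(-x_i,\lambda_i)$ over the second. The graphs of $\partial h_\pa$ and $\partial h_\pb$ are affine, so they contain these two pairs, respectively. With $d=\xi^\pa-\xi^\pb$ and $e=u^\pa+u^\pb$, convexity gives
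\[
\mathrm{res}^2\ge\tfrac14(|d|^2+|e|^2).
\]
For $0\le t\le T$, define $a_t=(\xi_t-u_t)/2$ from the pair of the party that owns $G_t$. Define $b_t=(\xi_t+u_t)/2$ from the pair of the party that owns $G_{t+1}$. The form of $G_0$ gives $a_0=v_0$. For $t\ge1$, the owner of $G_t$ has $\xi_t=U_t\xi_{t-1}$ and $u_t=-U_tu_{t-1}$, so that $a_t=U_tb_{t-1}$. Moreover, $b_t-a_t=(e_t\pm d_t)/2$. Since the $U_t$ are isometries,
\[
|a_T-v_T|\le\sum_{t<T}|b_t-a_t|\le\sqrt{2T}\;\mathrm{res}.
\]
The vector $a_T$ is computed by one party. Apply Proposition~\ref{prop} to its direction. As in Lemma~\ref{lem:tail}, for some chain we have $|a_T-v_T|^2\ge1/2$ with probability at least $1/2$. On this event, $\mathrm{res}\ge1/(2\sqrt T)\ge R/(4K)$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th3}}
(i) Each evaluation of $F$ takes one round. Start from zero and iterate $\bs y=\bs x-\beta F(\bs x)$, $\bs x^+=\bs x-\beta F(\bs y)$, with $\beta=1/(2L)$. Expanding the square,
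\begin{align*}
&\|\bs x^+-\bs x^*\|^2-\|\bs x-\bs x^*\|^2\\
&\quad=-2\beta\langle F(\bs y),\bs y-\bs x^*\rangle-\|\bs x-\bs y\|^2\\
&\qquad+\beta^2\|F(\bs y)-F(\bs x)\|^2\\
&\quad\le-\tfrac1\kappa\|\bs y-\bs x^*\|^2-\tfrac34\|\bs x-\bs y\|^2
\le-\frac{\|\bs x-\bs x^*\|^2}{\kappa+4/3}.
\end{align*}
The claim follows since $\kappa+4/3\le2\kappa$.

(ii) By scaling, we may take $L=3$ and $\mu=3/\kappa$. Use the rotation chain and the layers of Section~\ref{sec:game}, and let $\theta=\sqrt{1-6/\kappa}$. Define a matrix $\Lambda$ by
\[
(\Lambda\sigma)_0=\sigma_0,\qquad(\Lambda\sigma)_t=\sigma_t-\theta U_t\sigma_{t-1}\quad(t\ge1).
\]
Then $|\sigma-\Lambda\sigma|\le\theta|\sigma|$. Let $P_i$ project onto the odd layers if $i\le N/2$, and onto the even layers otherwise. With $c=(v_0,0,\dots,0)$, set
\[
f_i(x_i,\sigma)=\tfrac12|x_i|^2+\big(2P_i(\Lambda\sigma-c)-\sigma\big)^\top x_i .
\]
Each cost depends on the rotations of one party only. The map $F$ vanishes when every $x_i$ equals $\Lambda^{-1}c=(\theta^tv_t)_t$.

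It remains to check the constants of the affine map $F$. Write an increment $\bs\Delta$ as $\Delta_i=\delta+u_i$ with $\avg(\bs u)=0$, so that $\|\bs\Delta\|^2=|\delta|^2+\|\bs u\|^2$. The corresponding increment $\bs\Gamma$ of $F$ has blocks $\Gamma_i=u_i+2P_i\Lambda\delta$. The matrices $2P_i-I$ are orthogonal and have average zero. Hence
\begin{align*}
\langle\bs\Delta,\bs\Gamma\rangle
&=\|\bs u\|^2+\delta^\top\Lambda\delta+\tfrac1N\textstyle\sum_iu_i^\top(2P_i-I)\Lambda\delta\\
&\ge\tfrac12\|\bs u\|^2+\delta^\top\Lambda\delta-\tfrac12|\Lambda\delta|^2\\
&=\tfrac12\big(\|\bs u\|^2+|\delta|^2-|\delta-\Lambda\delta|^2\big)\ge\tfrac3\kappa\|\bs\Delta\|^2 .
\end{align*}
Moreover, $\|\bs\Gamma\|\le\|\bs u\|+\sqrt2|\Lambda\delta|\le\|\bs u\|+\sqrt8|\delta|\le3\|\bs\Delta\|$. So the game belongs to the class. Lemma~\ref{lem:tail} with $m=\lceil\kappa\rceil$ gives the claim, since $\theta^{2m}\le e^{-6}$. \hfill$\blacksquare$

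\subsection*{Proof of Corollary \ref{cor}}
In case (a), let $H_\pa,H_\pb$ be the Hessians of $h_\pa,h_\pb$. The vector $\xi^*$ minimizes $h_\pa+h_\pb$, so it solves the system with $b=(2v_0,0,\dots,0)$. The proofs of Lemma~\ref{lem:tail} and Theorem~\ref{th1}(ii) apply to the output of a single party without change. The parties simulate a $P$-pass algorithm by handing over its memory at most $2P$ times. \hfill$\blacksquare$

\end{document}
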